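# The Least Number of Root Conditions That Stabilize the Optimal Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hasfura-Buenaga, Holder, and Stuart proved that the optimal partition of a time dependent, primal and dual strictly feasible linear program reaches a steady state if each of exponentially many determinants is eventually constant or free of roots. We determine how short a list of such conditions can be. For these programs, with $m$ equations and $n>m$ variables, the least number is exactly $mn-(m-1)(m-2)/2$. It is exactly $m(n-m)$ if the coefficient matrix has full row rank. Polynomials in the data attain these numbers, and arbitrary continuous functions cannot lower them. For full row rank we also identify the indispensable determinants, and we show that feasibility alone requires exactly $m(n-m+1)$ conditions when $m$ is even. In a productive economy with $g$ commodities and $p$ single output processes, exactly $p-g$ continuous conditions are needed. If $p>g\ge3$, one process with joint production can raise this number to at least $(g-1)(p-g)$.

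**Key Words:** Asymptotic Linear Programming, Optimal Partition, Lower Bounds, Semialgebraic Sets, Nonsubstitution Theorem

## 1 Introduction

A linear program whose data move with time need not settle down, even if the data are analytic and convergent. Steady-state results therefore require that certain functions of the data stop oscillating. Jeroslow [7] obtained a stable optimal basis by taking the data to be rational. Hasfura-Buenaga, Holder, and Stuart [5] obtained a stable optimal partition from a hypothesis on determinants. Later work on linear programs over Hardy fields also relies on the eventual signs of the minors [1]. We ask how many functions must be controlled.

Let $1\le m<n$. An *instance* $z=(A,b,c)\in\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$ describes the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\}\qquad\text{and}\qquad\max\{b^Ty: A^Ty\le c\}.$$

Let $\mathcal S$ be the set of instances for which $Ax=b$ has a positive solution and $A^Ty<c$ has a solution. Let $\mathcal F$ be the open set of instances in $\mathcal S$ with $\operatorname{rank}(A)=m$. By the theorem of Goldman and Tucker [3], an instance in $\mathcal S$ has exactly one partition $(B|N)$ of $\{1,\dots,n\}$ for which

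$$A_Bx_B=b,\qquad x_B>0,\qquad A_B^Ty=c_B,\qquad A_N^Ty<c_N \tag{1}$$

is solvable. This is the *optimal partition*, and $B$ indexes the variables that are positive in some optimal solution. The *center solution* $x^*$ maximizes $\sum_{i\in B}\ln x_i$ over the primal optimal set.

Theorem 1 of [5] states that the optimal partition of continuous data $z(t)\in\mathcal S$ *stabilizes*, meaning that it is constant for large $t$, provided that every minor of

$$\begin{bmatrix}A(t)&0&b(t)\\0&A^T(t)&c(t)\end{bmatrix} \tag{2}$$

is eventually constant or free of roots. We keep the form of this hypothesis and allow any continuous functions to replace the minors.

**Definition 1** *A* **property** *on a set $X$ of data is a map $\psi$ from $X$ to a finite set. Let $f_1,\dots,f_k$ be continuous real functions on $X$, called* **tests**. *Continuous data $z(t)\in X$* **pass** *the tests if each $f_j(z(t))$ is eventually constant or eventually free of roots. The list is a* **test set** *for $\psi$ if $\psi(z(t))$ stabilizes whenever the data pass.*

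Equivalently, the data pass if the same tests vanish at all large times. Rational data pass every list of polynomial tests.

The minors of (2) form a test set for the optimal partition. Our main results, Theorems 1 and 2, show that a smallest test set has

$$m(n-m)\ \text{ members on }\mathcal F\qquad\text{and}\qquad mn-\tfrac12(m-1)(m-2)\ \text{ members on }\mathcal S.$$

The upper bounds use polynomials. The lower bounds allow all continuous tests, and they hold even if only convergent, real analytic data are admitted. Our concern is the length of the list, and we do not claim that all data satisfying the hypothesis of [5] pass the shortest lists.

We know of no earlier work on these numbers, but our tools have precedents. Repeatedly restricting a function to its points of discontinuity gives the level of discontinuity studied by Hertling [6]. Ziegler [11] determined related quantities for problems in linear algebra. Our lower bound counts vanishing functions along a flag, as Grötschel and Henk [4] do for polynomial descriptions of polytopes. Finally, $m(n-m)$ is the dimension of the Grassmann manifold that Zhao [10] uses to represent the space of linear programs.

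Section 2 establishes the two exact counts. Section 3 treats determinants, the center solution, and feasibility. Section 4 applies the results to the dynamic nonsubstitution theorems of [5], and Section 5 lists open questions.

We write $e$ for the vector of ones, $e_i$ for a unit vector, and $a_i$ for a column of $A$. A set subscript selects columns or components. If the primal feasible region is bounded and contains a positive point, then the instance is in $\mathcal S$, because the row space of $A$ contains a positive vector.

## 2 Smallest Test Sets for the Optimal Partition

This section develops one tool for each direction and then shows that the resulting bounds meet. Both ideas are visible in a small example.

**Example 1** *Consider $\min\{c^Tx: x_1+x_2+x_3=1,\ x\ge0\}$, with only $c$ varying. The three differences $c_i-c_j$ form a test set, but so do the two functions*

$$f_1=(c_1-c_2)(c_1-c_3)(c_2-c_3)\quad\text{and}\quad f_2=(c_1-c_2)^2+(c_2-c_3)^2.$$

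*Their vanishing determines the number of distinct costs, and the costs cannot change order while this number is fixed. One test is not enough. It would have to vanish whenever $c_1=c_2<c_3$, and hence also at $c=0$. It would then be passed by $c(t)=(0,0,\sin^2t)^T$.*

In the example, one perturbation changes the partition and leaves room for another to change it again. The next definition counts how often this can be repeated.

**Definition 2** *Fix a property $\psi$ on $X$. Every $z\in X$ is* **$0$-unstable**. *A point $z\in X$ is* **$(k+1)$-unstable** *if there is a direction $v$ such that, for all sufficiently small $\varepsilon>0$, the point $z+\varepsilon v$ lies in $X$, is $k$-unstable, and satisfies $\psi(z+\varepsilon v)\ne\psi(z)$.*

We call the passage from $z$ to $z+\varepsilon v$ a *move*. To prove that a point is $k$-unstable, we describe $k$ successive moves. The direction and permitted size of a move may depend on the earlier moves.

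**Lemma 1** *At a $k$-unstable point, at least $k$ members of every test set vanish.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. Let $z$ be $(k+1)$-unstable with direction $v$, and suppose that at most $k$ tests vanish at $z$. For small $\varepsilon>0$, the tests that are nonzero at $z$ are nonzero at $z+\varepsilon v$. By induction, at least $k$ tests vanish at $z+\varepsilon v$. Hence exactly the same tests vanish for all $\varepsilon$ in some interval $[0,\delta]$. Taking $\delta$ small, the data

$$z(t)=z+\delta\exp(-t)\sin^2(t)\,v,\qquad t\ge0, \tag{3}$$

pass the tests, and $\psi(z(t))=\psi(z)$ precisely when $t$ is a multiple of $\pi$. This contradicts Definition 1. ■

For the upper bounds we use the following facts from [2, Chapter 2].

- Sets defined by first order formulas over the reals are semialgebraic.
- Semialgebraic maps do not raise dimension, and injective ones preserve it.
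- A nonempty semialgebraic set $S$ has the same dimension as its Zariski closure, and $\dim(\operatorname{cl}(S)\setminus S)<\dim S$.

**Lemma 2** *Let $\psi$ be a property with semialgebraic level sets on a semialgebraic set $X$. Let $H$ be a group of invertible affine maps preserving $X$ and $\psi$. If every orbit in $X$ contains a semialgebraic set of dimension $\omega$, then $\psi$ has a test set of at most $\dim X-\omega$ polynomials.*

**Proof:** Set $X_0=X$. Given $X_j$, let $Y_j$ consist of the points of $X_j$ at which the restriction of $\psi$ to $X_j$ is not locally constant. Choose a polynomial $f_{j+1}$ whose real zero set is the Zariski closure of $Y_j$; a sum of squares of defining polynomials will do. Put

$$X_{j+1}=\{z\in X_j: f_{j+1}(z)=0\}.$$

Each point of $Y_j$ lies in $\operatorname{cl}(S)\setminus S$ for one of the finitely many level sets $S$ of $\psi$ in $X_j$. Thus $\dim X_{j+1}<\dim X_j$ whenever $X_{j+1}$ is nonempty. Every $X_j$ is invariant under $H$, so it is empty or has dimension at least $\omega$. With $k=\dim X-\omega$, it follows that $X_{k+1}=\emptyset$.

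Data that pass $f_1,\dots,f_k$ eventually remain in a single set $X_j\setminus X_{j+1}$. The property is locally constant on this set because $Y_j\subseteq X_{j+1}$, and so it stabilizes. ■

We apply Lemma 2 to the refined property $\psi^*=(B,\operatorname{rank}(A_B))$, whose level sets are semialgebraic by (1). The symmetries we need are

$$(A,b,c)\ \mapsto\ \bigl(QA\Lambda,\ Qb,\ \Lambda(c+A^Ty)\bigr), \tag{4}$$

where $Q$ is invertible, $\Lambda$ is positive diagonal, and $y\in\mathbb R^m$.

**Lemma 3** *The maps (4) form a group of linear maps preserving $\mathcal S$, $\mathcal F$, and $\psi^*$. An instance in $\mathcal S$ and its image determine $\Lambda$.*

**Proof:** Composites and inverses again have the form (4). The map replaces each primal feasible $x$ with $\Lambda^{-1}x$, multiplies the dual slacks by $\Lambda$, and adds the constant $b^Ty$ to the objective. This proves the first claim.

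For an instance in $\mathcal S$, the function $c^Tx-\sum_i\ln x_i$ has a unique minimizer $\hat x$ over the positive feasible points, namely the central path point with barrier parameter one [9]. The corresponding point of the image is $\Lambda^{-1}\hat x$, which determines $\Lambda$. ■

We can now settle the case of full row rank.

**Theorem 1** *On $\mathcal F$, the property $\psi^*$ has a test set of $m(n-m)$ polynomials, and every test set for the optimal partition has at least $m(n-m)$ members.*

**Proof:** An instance in $\mathcal F$ and its image under (4) determine $\Lambda$. Since $A$ has rank $m$, they then determine $Q$ and $y$. Every orbit therefore has dimension $m^2+m+n$. As $\dim\mathcal F=mn+m+n$, Lemma 2 gives the upper bound.

For the lower bound, set $h=n-m$ and consider the following program in the $n$ nonnegative variables $x_0,\dots,x_h,w_1,\dots,w_{m-1}$:

$$\min\ \sum_{i=0}^{h}\gamma_ix_i\quad\text{subject to}\quad\sum_{i=0}^hx_i=1,\qquad w_j=x_0+\sum_{i=1}^h\tau_{ji}x_i\quad(1\le j<m). \tag{5}$$

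The parameters $\gamma_i$ and $\tau_{ji}$ are nonnegative, and $\gamma_h=0$. The equations are independent, and the feasible region is bounded and contains a positive point. So the instance is in $\mathcal F$.

The optimal value is zero. Hence $x_i$ belongs to $B$ exactly when $\gamma_i=0$. If $\gamma_0>0$, then $w_j$ belongs to $B$ exactly when $\tau_{ji}>0$ for some $i$ with $\gamma_i=0$.

Start with all parameters equal to zero. In round $i=1,\dots,h$, make the parameters

$$\gamma_{i-1},\ \tau_{1i},\ \tau_{2i},\ \dots,\ \tau_{m-1,i} \tag{6}$$

positive, one at a time and in this order. The first move of a round removes $x_{i-1}$ and all the $w_j$ from $B$. The move in $\tau_{ji}$ returns $w_j$ to $B$. Each of the $mh$ moves changes the partition, and Lemma 1 completes the proof. ■

The rank of $A$ is unrestricted in [5], and this permits a longer sequence of moves. Once perturbations of the cost have reduced the optimal set to a vertex, we can turn the cost into a new equation and begin again.

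Call an instance *flat of rank $r$*, where $1\le r\le m$, if

- $\operatorname{rank}(A)=r$ and the last $m-r$ rows of $[A\ b]$ are zero,
- the feasible region $\mathcal P$ is bounded and contains both $e_1$ and a positive point, and
- $c^Tx$ is constant on $\mathcal P$.

Such an instance is in $\mathcal S$ and has $B=\{1,\dots,n\}$. The polytope $\mathcal P$ has dimension $n-r$, and $e_1$ is one of its vertices.

**Lemma 4** *For the optimal partition on $\mathcal S$, a flat instance of rank $r$ is $k_r$-unstable, where*

$$k_m=n-1\qquad\text{and}\qquad k_r=k_{r+1}+n-r+1\quad(r<m).$$

*When $r=m$, the moves change only $b$ and $c$.*

**Proof:** Suppose that the primal optimal face $F$ has positive dimension, and let $F'$ be a facet of $F$. Then $F'=\{x\in F:x_i=0\}$ for some $i\in B$. Increasing $c_i$ makes $F'$ the optimal face and removes $i$ from $B$. The feasible region is unchanged, so the instance stays in $\mathcal S$. We call this a *cost move*.

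Let $r=m$. Using $n-m$ cost moves, descend through a chain of faces from $\mathcal P$ to $\{e_1\}$. Now $B=\{1\}$, and (1) shows that the dual optimal face has dimension $m-1$. This face is bounded because the instance is in $\mathcal F$.

As long as the dual optimal face has positive dimension, it has a facet given by $a_i^Ty=c_i$ for some $i\in N$. Replace $b$ with $b+\varepsilon a_i$, which preserves strict feasibility. If $x$ was optimal with support $B$, then $x+\varepsilon e_i$ is feasible for the new instance. The dual feasible points complementary to it are exactly those in the chosen facet. Thus the facet becomes the dual optimal face, and $i$ enters $B$. We can do this $m-1$ times, for a total of $n-1$ moves.

Now let $r<m$, so that $\dim\mathcal P\ge2$. Use $n-r-1$ cost moves to descend to an edge containing $e_1$. At this stage $e_1$ is optimal and the objective is not constant on $\mathcal P$. Use one more cost move to reach the other endpoint of the edge. If this move is small, the current cost vector satisfies

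$$\min_{x\in\mathcal P}c^Tx<c_1<\max_{x\in\mathcal P}c^Tx.$$

Consequently $c$ is not in the row space of $A$. Moreover, the hyperplane $c^Tx=c_1$ contains $e_1$ and meets the relative interior of $\mathcal P$, whose points are positive.

Place $\varepsilon(c^T,c_1)$ in row $r+1$ of $[A\ b]$. For every $\varepsilon>0$ the result is flat of rank $r+1$, and $B$ changes from a proper subset to $\{1,\dots,n\}$. We have made $n-r+1$ moves, so the claim follows by downward induction on $r$. ■

**Theorem 2** *Let $\kappa=mn-\tfrac12(m-1)(m-2)$. On $\mathcal S$, the property $\psi^*$ has a test set of $\kappa$ polynomials, and every test set for the optimal partition has at least $\kappa$ members.*

**Proof:** The instance $(0,0,e)$ is in $\mathcal S$ and has $B=\emptyset$. Placing $\varepsilon(e^T,1)$ in the first row of $[A\ b]$ makes it flat of rank one. By Lemmas 1 and 4, every test set has at least

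$$1+k_1=n+\sum_{r=1}^{m-1}(n-r+1)=\kappa$$

members.

For the upper bound, our first test is the sum of the squares of the entries of $A$. Where it vanishes on $\mathcal S$, we have $b=0$, $c>0$, and $B=\emptyset$. It remains to treat data with $A\ne0$.

Let $G=[A\ b]^T[A\ b]$, and let $X$ be the set of pairs $(G,c)$ arising from instances in $\mathcal S$ with $A\ne0$. Two instances with the same pair differ by an orthogonal row transformation. Hence $\psi^*$ defines a property on $X$ with semialgebraic level sets. An orthogonal row transformation also makes the entries of $[A\ b]$ below the diagonal zero, and so

$$\dim X\le m(n+1)-\tfrac12m(m-1)+n.$$

For $\lambda>0$, positive diagonal $\Lambda$, and $u\in\mathbb R^n$, consider

$$(A,b,c)\mapsto\bigl(\lambda A\Lambda,\ \lambda b,\ \Lambda(c+A^TAu)\bigr).$$

Since $A^TA$ is a block of $G$, these transformations induce a group of invertible linear maps of $(G,c)$. By Lemma 3 they preserve $X$ and $\psi^*$.

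Fix an instance, choose $u_0$ with $Au_0\ne0$, and take $u=\theta u_0$ with $\theta\in\mathbb R$. The image pair determines the image instance up to a row transformation, so it determines $\Lambda$ by Lemma 3. Its first component then determines $\lambda$, and its second determines $\theta$. Every orbit therefore contains a semialgebraic set of dimension $n+2$.

Lemma 2 supplies at most $m(n+1)-\tfrac12m(m-1)-2=\kappa-1$ polynomials in $(G,c)$. These are polynomials in $(A,b,c)$, and with the first test they form the required test set. ■

The quadratic growth in both theorems comes from the motion of the matrix.

**Corollary 1** *If $A$ is fixed and has rank $m$, then $n-1$ polynomials in $(b,c)$ form a test set for the optimal partition on the instances of $\mathcal F$ with this matrix. For some $A$, no smaller test set exists.*

**Proof:** For an instance in $\mathcal F$ we cannot have both $b=0$ and $c$ in the row space of $A$, since a strictly feasible pair would then have no duality gap. So the maps $(b,c)\mapsto(\lambda b,\lambda c+A^Ty)$, with $\lambda>0$, have orbits of dimension $m+1$. Lemma 2 gives $(m+n)-(m+1)$ tests. For the lower bound, apply Lemmas 1 and 4 to a flat instance of rank $m$, one of which is reached in the proof of Theorem 2. ■

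## 3 Determinants, the Center Solution, and Feasibility

We next ask which of the original determinants can be discarded, and whether other conclusions can be had from much shorter lists. For column sets with $|J|=m-1$ and $|K|=m+1$, define

$$P_J=\det[A_J\ \ b]\qquad\text{and}\qquad D_K=\det[A_K^T\ \ c_K].$$

These are among the minors of (2). For full row rank they are the only minors needed, and no polynomial test set avoids them.

**Theorem 3** *On $\mathcal F$, the determinants $P_J$ and $D_K$ form a test set for the optimal partition. Each of them divides a nonzero member of every polynomial test set. Consequently, the degrees of the nonzero members of such a set sum to at least*

$$m\binom n{m-1}+(m+1)\binom n{m+1}.$$

**Proof:** Consider an interval of time on which the same determinants vanish. If all $P_J$ vanish, then $b=0$ and $B=\emptyset$. If all $D_K$ vanish, then $c$ is in the row space of $A$ and $B=\{1,\dots,n\}$. Otherwise, extending independent sets to bases shows that for every column set $I$,

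$$\operatorname{rank}[A_I\ \ b]=1+\max_{P_J\ne0}|J\cap I|\qquad\text{and}\qquad\operatorname{rank}[A_I^T\ \ c_I]=\max_{D_K\ne0}|K\cap I|.$$

These ranks are therefore constant on the interval.

Fix a time $t_0$ with optimal partition $(B|N)$. For $I=B$, both ranks equal $\rho=\operatorname{rank}(A_B(t_0))$ by (1). Near $t_0$, the rank of $A_B(t)$ is at least $\rho$ by continuity, and it is at most $\rho$ because $A_B$ is a submatrix of $[A_B\ b]$. Thus both systems of equations in (1) remain consistent and keep their rank. As in Lemma 2 of [5], continuity of the pseudo inverse at constant rank extends their solutions continuously, and the strict inequalities persist. The partition is locally constant, and hence constant, on the interval.

Now take any polynomial test set, and let $f$ be the product of its nonzero members. We claim that $f$ vanishes at each $z\in\mathcal F$ with $|B|\ne m$. If not, the same tests vanish throughout a ball about $z$ in $\mathcal F$. The ball contains an instance at which all $P_J$ and $D_K$ are nonzero, and (1) forces $|B|=m$ there. Data oscillating along the segment between the two instances contradict Definition 1.

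Fix $B$ with $|B|=m\pm1$, and consider the polynomial map

$$\Theta(A,x_B,y,s_N)=(A,\ A_Bx_B,\ A^Ty+s),\qquad\text{where }s_B=0.$$

If $x_B>0$ and $s_N>0$, the image satisfies (1). Such an image lies in $\mathcal F$ for a suitable $A$ of rank $m$:

- If $|B|=m-1$, choose $A$ with $Ae=0$ and with independent columns in $B$. Adding $e$ to a feasible point makes it positive, and a small change in $y$ makes all dual inequalities strict.
- If $|B|=m+1$, choose $A$ with a row of ones and $\operatorname{rank}(A_B)=m$. The feasible region is then bounded and has a positive point.

Because $\mathcal F$ is open, $f\circ\Theta$ vanishes on a nonempty open set, and therefore identically.

Over $\mathbb C$, the image of $\Theta$ contains every point of the hypersurface $P_B=0$, respectively $D_B=0$, at which $A_B$ has full rank. The determinant of a matrix of indeterminates is irreducible, so these points are Zariski dense in the hypersurface. The determinant thus divides $f$, and hence one of its factors. Distinct determinants in our list are not scalar multiples of each other, which gives the degree bound. ■

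So the short lists of Section 2 must have exponential degree when, for example, $n=2m$.

The second main result of [5] is that the center solution is eventually as smooth as the data. Our lists give the same conclusion, and asking only for continuity of $x^*(t)$ saves fewer than $m$ tests.

**Corollary 2** *Let $k=m(n-m)$ on $\mathcal F$, and let $k=\kappa$ on $\mathcal S$. If the data pass the $k$ tests of Theorem 1 or 2, respectively, and $A(t)$ and $b(t)$ are in $\mathcal C^\nu$ for some $\nu\ge0$, then $x^*(t)$ is in $\mathcal C^\nu$ for large $t$. Any list of tests that guarantees the eventual continuity of $x^*(t)$ has at least $k-m+1$ members.*

**Proof:** For large $t$, both $B$ and $\operatorname{rank}(A_B)$ are fixed. Locally, the optimal face is then described by a fixed set of independent rows of $A_Bx_B=b$. The implicit function theorem, applied as in Lemma 6 of [5], makes the center a real analytic function of the entries of these rows. This proves the first claim.

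For the second, we check that $x^*$ jumps at $\varepsilon=0$ in all but the last $m-1$ moves of each construction. Every move in the cost sends a positive component to zero. Every move that adds a row replaces a center having a zero component with a positive point that is independent of $\varepsilon$. In (5), the move in $\tau_{ji}$ changes $x_i^*$ from $j/(h-i+j)$ to $(j+1)/(h-i+j+1)$, and these differ when $i<h$.

For such moves, the data (3) make $x^*(t)$ discontinuous at every multiple of $\pi$. The induction in Lemma 1 therefore applies to the first $k-m+1$ moves. ■

One might suspect that the quadratic counts reflect the many values a partition can take. However, they already occur for a property with two values.

**Theorem 4** *On the set of pairs $(A,b)$ with $\operatorname{rank}(A)=m$, the feasibility of $Ax=b$, $x\ge0$ has a test set of $m(n-m+1)$ polynomials. Every test set has at least $2\lfloor m/2\rfloor(n-m+1)$ members. In particular, the bounds agree when $m$ is even.*

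**Proof:** The set has dimension $m(n+1)$, and invertible row transformations have orbits of dimension $m^2$. Lemma 2 gives the upper bound.

For the lower bound, use $m$ inequalities in $h=n-m$ nonnegative variables. Their slack variables give a standard form with full row rank. Initially all coefficients and right-hand sides are zero, so the system is feasible. Each round uses two new inequalities,

$$\sum_{i<h}\alpha_ix_i+\alpha_hx_h\ge\alpha_0\qquad\text{and}\qquad-\sum_{i<h}\beta_ix_i+\beta_hx_h\ge\beta_0,$$

and makes their parameters positive in the order

$$\alpha_0,\quad \alpha_1,\beta_1,\quad\dots,\quad\alpha_{h-1},\beta_{h-1},\quad\alpha_h,\quad\beta_0,\quad\beta_h.$$

The inequalities of completed rounds can always be satisfied by increasing $x_h$, and this never harms the current pair. So only the current pair matters.

The move in $\alpha_0$ makes the system infeasible. For $1\le i<h$, the move in $\alpha_i$ restores feasibility through a large $x_i$. The move in $\beta_i$ destroys it again by forcing $x_1=\dots=x_i=0$. The last three moves make the system feasible, infeasible, and feasible. Each of the $\lfloor m/2\rfloor$ rounds thus contributes $2(h+1)$ moves, and Lemma 1 applies. ■

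The signs of the tests stabilize along data that pass them. Hence no Boolean formula in the signs of fewer than $2\lfloor m/2\rfloor(n-m+1)$ continuous functions of $(A,b)$ expresses linear feasibility, however those functions are computed.

## 4 Applications to Production Economies

Theorems 5 and 7 of [5] stabilize the optimal processes of an economy, first without joint production and then with a restricted form of it. The same determinant hypothesis is used for both. We show that the numbers of conditions they require are quite different.

Consider $g$ commodities and $p$ processes. The $p\times g$ output matrix $V$ is fixed and has entries zero and one. The data are the input matrix $U\ge0$, the labor vector $l>0$, the demand $d>0$, and the profit rate $r\ge0$. With $M=V-(1+r)U$, the programs are

$$\min\{l^Tx: M^Tx\ge d,\ x\ge0\}\qquad\text{and}\qquad\max\{d^Ty: My\le l,\ y\ge0\}. \tag{7}$$

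The economy is *productive* if the first program is feasible. A process is *optimal* if it runs at a positive level in some optimal solution.

In a productive economy both programs are strictly feasible: use $2x+\varepsilon e$ for a feasible $x$, and use $y=\varepsilon e$. After surplus variables are added, we have an instance of $\mathcal F$ with $g$ equations and $p+g$ variables.

### 4.1 Single Production

Suppose that every process has one output and every commodity has a process. A *technique* $\sigma$ selects one process for each commodity, and the subscript $\sigma$ selects the corresponding rows. The first two paragraphs of the next proof are the classical argument behind the Nonsubstitution Theorem (see [8, Chapter 5]).

**Theorem 5** *On the productive single production economies with output matrix $V$, a smallest test set for the collection of optimal processes has exactly $p-g$ members. These continuous tests can be chosen independent of demand.*

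**Proof:** Suppose that $y$ is dual feasible and tight on a technique $\sigma$. Then $y=l_\sigma+(1+r)U_\sigma y$, so $y>0$ and $(1+r)U_\sigma y<y$. Hence $(1+r)U_\sigma$ has spectral radius less than one, and $M_\sigma$ has a nonnegative inverse. For any demand, $x_\sigma=(M_\sigma^T)^{-1}d$ gives a feasible point complementary to $y$. Thus $y$ is optimal for every demand.

Conversely, the support of a primal optimal solution contains a technique because $d>0$, and every dual optimal solution is tight on this technique. So the dual optimal solution is unique and independent of $d$.

This solution is continuous in the data. Indeed, a vector $\bar x\ge0$ with $M^T\bar x>0$ keeps this property nearby, and $\bar x^TMy\le l^T\bar x$ bounds $y$ locally. Along a convergent sequence of economies, every limit point of the solutions is dual feasible and tight on some technique. It is therefore the unique solution of the limiting economy.

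Let $s=l-My$. By strict complementarity, the optimal processes are those with $s_i=0$. At most $p-g$ components of $s$ are positive, so their number is determined by which of the first $p-g$ elementary symmetric functions of $s$ vanish. Take these functions as tests. Positive components remain positive locally, so while their number is fixed, their indices are fixed as well.

For the lower bound, start with $U=0$, $l=e$, $d=e$, and $r=0$, where every process is optimal. Fix a technique and increase the labor of the other $p-g$ processes, one at a time. Each move removes an optimal process, and Lemma 1 applies. ■

### 4.2 One Joint Process

Assumption 4 of [5] admits a process with several outputs if each commodity also has a single output process, and the inputs of the joint process are the sums of the inputs of corresponding single output processes. We call such an economy *additive*. One joint process is enough to reproduce the behavior of (5).

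**Theorem 6** *For every output matrix, the collection of optimal processes has a test set of $gp$ polynomials on the productive economies. If $p>g\ge3$, there is an output matrix with exactly one joint process for which every test set on the productive, additive economies has at least $(g-1)(p-g)$ members.*

**Proof:** The upper bound is Theorem 1 applied to the standard form of (7).

For the lower bound, let $h=p-g$, $r=0$, and $d=e$. Use the following $p$ processes, with all parameters in $[0,1/g)$ and with $\gamma_h=0$.

- Each commodity $j<g$ has a single output process, run at level $w_j$, with no inputs and labor $1$.
- A joint process, run at level $\zeta$, yields one unit of each commodity $j<g$. It has no inputs and labor $g-1-\gamma_0$.
- Commodity $g$ has $h$ processes, run at levels $x_1,\dots,x_h$. The $i$th uses $\tau_{ji}$ units of commodity $j$, for $j\le g-2$, and labor $1+\gamma_i-\sum_j\tau_{ji}$.

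These economies are productive and additive. Put $\tau_{g-1,i}=0$. With surplus variables $\eta_j$, the constraints are

$$\zeta+w_j-\sum_i\tau_{ji}x_i=1+\eta_j\quad(j<g),\qquad\sum_ix_i=1+\eta_g.$$

On the feasible region, the total labor equals

$$g-\gamma_0+\sum_{j\ne g-1}\eta_j+(1-\gamma_0)\eta_{g-1}+\gamma_0w_{g-1}+\sum_{i=1}^h\gamma_ix_i.$$

The value $g-\gamma_0$ is attained by $\zeta=x_h=1$ and $w_j=\tau_{jh}$, with the other variables zero. The optimal solutions are therefore the feasible points with $\eta=0$, $\gamma_0w_{g-1}=0$, and $\gamma_ix_i=0$ for $1\le i\le h$.

If all parameters vanish, every process is optimal. Once $\gamma_0>0$, optimality forces $w_{g-1}=0$, $\zeta=1$, and $w_j=\sum_i\tau_{ji}x_i$.

Make the parameters positive in the order (6), with $g-1$ in place of $m$. The move in $\gamma_0$ removes all the $w_j$ from the optimal processes. The move in $\tau_{ji}$ restores $w_j$. For $i\ge1$, the move in $\gamma_i$ removes $x_i$ and the restored $w_j$. There are $h(g-1)$ moves, and Lemma 1 completes the proof. ■

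The ratio of the two bounds in Theorem 6 tends to one as both $g$ and $p/g$ grow.

## 5 Conclusions and Open Questions

The determinant hypothesis of [5] can be replaced by $mn-(m-1)(m-2)/2$ polynomial conditions of the same form, or by $m(n-m)$ conditions under full row rank. No choice of continuous functions does better. A fixed matrix of full row rank or a single production economy needs only linearly many conditions, while one joint process can restore quadratic growth.

Several questions remain.

- How many tests are needed to guarantee that some basis is optimal at all large times, as in [7]?
- What is the least total degree of a polynomial test set of minimum length? Theorem 3 gives only a lower bound.
- What are the exact counts in Theorem 4 for odd $m$, and in Theorem 6?
- The tests in Theorem 5 are not polynomials in general. How many polynomial tests does single production require?
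- Lemma 2 applies to the dimensions of the three subspaces in the optimal partition of a semidefinite program. Is the resulting bound of the right order?
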